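# INSIDE AND OUTSIDE THE AGREEMENT CONE: HOW LIKELY IS A NOISY SERVER STEP TO HELP EVERY CLIENT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) showed that a noisy federated step helps all $n$ clients with probability at least the volume of a margin agreement cone. That guarantee needs the mean aggregate to lie in the cone, and it does not grow as the noise falls. We remove both limitations. We give a bound for every mean and every spherically symmetric noise law. For Gaussian noise it is dimension-free, which settles the misaligned case left open in that work. We then prove a new inequality for Gaussian orthant probabilities that exploits the number of clients. Consider Gaussian noise and small steps. If the cone has volume at least $2^{-n}$ and every client has alignment-to-noise ratio at least $\gamma\ge0$, the guarantee rises from $2^{-n}$ to $\Phi(\gamma)^n$. This is best possible. Our bound covers every volume and both signs of $\gamma$. At each exponential rate of the volume it is optimal up to a constant factor, uniformly in $\gamma$. It also strengthens the variational bound behind the recent proof of the weak simplex conjecture, by a factor that can be exponential in $n$.

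## 1 INTRODUCTION

A server step can help the average client and still harm some individuals. Anonymous (2027), cited below as [AC], studies this through the cone of directions on which all clients agree. Its main guarantee, Theorem 5, reads

$$\bar g\in\mathcal K\quad\Longrightarrow\quad \mathbb P[\text{all clients improve}]\ \ge\ \alpha^{(\tau)}. \tag{1}$$

Here $\bar g$ is the mean aggregate, $\mathcal K$ is the cone with margin $\tau$, and $\alpha^{(\tau)}$ is its normalized volume.

Two questions remain. The first is what happens when $\bar g\notin\mathcal K$. Remark 18 of [AC] identifies this as the main gap in its analysis, since the natural argument loses a factor exponential in the model dimension. The second is how much alignment is worth. The right side of (1) is at most $2^{-n}$ for orthogonal clients, however strong the signal. Gaussian isoperimetry improves it only to $2^{-n+O(\sqrt n)}$ at a fixed alignment-to-noise ratio, because it ignores that the cone has only $n$ facets.

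We answer both questions. Our contributions are the following:

- We bound the Gaussian orthant probability at every threshold vector using the cone volume. The bound is exact at zero signal and for orthogonal clients. It is always within a factor $(\det G)^{-1/2}$ of the truth, where $G$ is the Gram matrix (Theorem 1).
- We reduce it to a one-dimensional formula in the volume and the min-norm magnitude, and prove that formula optimal up to a constant factor (Theorem 2, Proposition 3).
- We extend (1) to every mean aggregate, and transfer the preceding gains to finite steps and arbitrary spherically symmetric noise (Theorem 5).

## 2 RELATED WORK

**Simultaneous descent:** The model, the margin cone and the sufficient condition (2) below come from [AC]. So does the reduction of the misaligned case to a translated cone. That paper also gives a union bound for low noise, which becomes vacuous as $n$ grows at a fixed alignment-to-noise ratio.

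**Gaussian orthant probabilities:** The closest work is Mulgund (2026a), which proves the weak simplex conjecture. It combines exponential tilting with a centered product inequality of Milman, Nakamura and Tsuji. Its inequality (36) is, in our notation, $Q\ge e^{B_0}$ with $B_0$ as in (5). It is written for a common threshold, but the argument applies to any threshold vector. We regard that bound, and its parametrization by truncated normals, as Mulgund's. Bakshi (2026) uses the same method at threshold zero. Mulgund (2026b) shows that the regular simplex minimizes the orthant probability at each common threshold. These bounds do not use the cone volume, and they can be exponentially smaller than it. Theorem 1 dominates both $e^{B_0}$ and the volume bound. Its proof does not use the product inequality.

**Tools:** Gaussian isoperimetry is due to Sudakov & Tsirelson (1974) and Borell (1975). The Gaussian shift inequality is due to Kuelbs & Li (1998). Theorem 5(i) adapts its Neyman–Pearson argument to cones. Kabluchko (2026) treats other extremal properties of circular cones. Our main proof uses a diffusion whose Doob transform is, up to rescaling, the stochastic localization of Eldan (2013). Subtracting a mean-field term from a Legendre transform is familiar from Plefka (1982). The new ingredient is the growth estimate for the resulting remainder (Proposition 9).

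## 3 PROBLEM SETUP

### 3.1 One round

We fix a round and drop its index. Let $d\ge2$. Client $i$ has an $L$-smooth loss $F_i:\mathbb R^d\to\mathbb R$ with gradient $g_i\neq0$ at the current model $w$. Put $\hat g_i=g_i/\|g_i\|$ and $G_{ij}=\langle\hat g_i,\hat g_j\rangle$. The server takes the step

$$w^+=w-\eta\,u/\|u\|,\qquad u=\bar g+\xi .$$

The noise $\xi$ is spherically symmetric, and $R=\|\xi\|>0$ almost surely. In [AC], $\bar g$ is a convex combination of the $g_i$. We allow any fixed vector. Our target is

$$\mathsf P=\mathbb P\,[\,F_i(w^+)<F_i(w)\ \text{ for all } i\,].$$

Let $\tau_i=L\eta/(2\|g_i\|)$ and assume $\tau=\max_i\tau_i<1$. Smoothness gives $F_i(w^+)-F_i(w)\le-\eta\langle g_i,u\rangle/\|u\|+L\eta^2/2$. Hence

$$\langle\hat g_i,u\rangle>\tau_i\|u\|\quad\Longrightarrow\quad F_i(w^+)<F_i(w). \tag{2}$$

### 3.2 The cone and its statistics

The margin cone is $\mathcal K=\{x:\langle\hat g_i,x\rangle\ge\tau\|x\|\ \forall i\}$. Its normalized spherical volume is $\alpha^{(\tau)}$, and $\alpha=\alpha^{(0)}$. The min-norm magnitude $\ell$ is the distance from the origin to $\operatorname{conv}\{\hat g_i\}$. It is positive exactly when $\alpha$ is. For $t\in\mathbb R^n$ define

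$$Q(t)=\mathbb P_{b\sim\mathcal N(0,G)}[\,b_i\le t_i\ \ \forall i\,],\qquad\text{so that }Q(0)=\alpha .$$

Under noise $\mathcal N(0,\sigma^2I_d)$, the relevant threshold $t_i$ is the alignment-to-noise ratio $\langle\hat g_i,\bar g\rangle/\sigma$. Vector inequalities are coordinatewise, and $x_+=\max(x,0)$.

### 3.3 The comparison functions

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $a>0$, let $s=s(a)$ be the unique solution of $\varphi(s)/\Phi(s)=a$, and put

$$\psi(a)=\log\Phi(s)-sa-\tfrac12a^2 .$$

For $a\in(0,\infty)^n$, $\gamma\in\mathbb R$ and $\kappa>0$, put

$$J(a)=\sum_i\psi(a_i)+\tfrac12a^\top Ga,\qquad \Theta(\gamma,\kappa)=\min_{x>0}\big\{\gamma x+\psi(x)+\tfrac12\kappa x^2\big\}. \tag{3}$$

The function $\Theta$ is continuous and strictly increasing in $\kappa$, and $\Theta(\gamma,1)=\log\Phi(\gamma)$. For $\gamma\le0$, the map $\Theta(\gamma,\cdot)$ has range $(-\infty,0)$ (Appendix B.1).

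## 4 THEORETICAL ANALYSIS

We first bound $Q$, then simplify the bound, and then return to the server step. Appendix B contains all proofs.

### 4.1 From the cone volume to every threshold

Define

$$B(t)=\inf_{a\in(0,\infty)^n}\left\{\langle a,t\rangle+J(a)+\sup_{\theta>0}\frac{\big(\log\alpha-J(\theta a)\big)_+}{\max(1,\theta)^2}\right\}, \tag{4}$$

$$B_0(t)=\inf_{a\in(0,\infty)^n}\big\{\langle a,t\rangle+J(a)\big\}. \tag{5}$$

Both are nondecreasing in $t$, and $B\ge B_0$. If $\alpha=0$, the supremum in (4) is zero.

**Theorem 1 (Orthant probability from the volume)** *For every Gram matrix $G$ of unit vectors and every $t\in\mathbb R^n$,*

$$Q(t)\ \ge\ e^{B(t)}.$$

*We have $e^{B(t)}\ge\alpha$ for $t\ge0$, with equality at $t=0$. If $G$ is nonsingular, then*

$$Q(t)\le(\det G)^{-1/2}e^{B_0(t)}\le(\det G)^{-1/2}e^{B(t)}.$$

*In particular, $Q=e^B$ everywhere for orthogonal clients.*

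Keeping only $\theta=1$ in (4) recovers the volume bound of [AC] at zero margin. Deleting the supremum recovers Mulgund's bound. Values $\theta>1$ measure the gain from alignment, and values $\theta<1$ limit the loss from misalignment.

### 4.2 A one-dimensional formula

When $\alpha>0$, let $\kappa_\alpha$ be the unique solution of $n\Theta(0,\kappa_\alpha)=\log\alpha$.

**Theorem 2 (The value of alignment)** *Let $\alpha>0$ and $t\ge\gamma\mathbf 1$.*

*(i) **Nonnegative alignment.** If $\gamma\ge0$, then*

$$Q(t)\ \ge\ e^{B(t)}\ \ge\ \exp\big(n\,\Theta(\gamma,\kappa_\alpha)\big).$$

*In particular, $\alpha\ge2^{-n}$ implies $Q(t)\ge\Phi(\gamma)^n$.*

*(ii) **Negative alignment.** If $\gamma\le0$ and $0<\kappa\le n\ell^2$, then*

$$Q(t)\ \ge\ e^{B(t)}\ \ge\ \alpha\,\exp\big(n\,[\Theta(\gamma,\kappa)-\Theta(0,\kappa)]\big).$$

*In particular, $\ell\ge n^{-1/2}$ implies $Q(t)\ge\alpha\,(2\Phi(\gamma))^n$.*

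Part (i) uses nothing about the gradients beyond their number and the cone volume. Pairwise cosines may have either sign, and $G$ may be singular. Orthogonal clients at $t=\gamma\mathbf 1$ give equality in both special cases. At other exponential rates of the volume, at most a constant is lost.

**Proposition 3 (Optimality)** *Fix $c>0$, and define $\kappa_*$ by $\Theta(0,\kappa_*)=-c$. For all large $n$ there are $n$ unit gradients with equal pairwise cosines and $\alpha=e^{-cn}$ for which the following holds. For every $\gamma\in\mathbb R$, $Q(\gamma\mathbf 1)$ exceeds the bound of Theorem 2, with $\kappa=n\ell^2$ in part (ii), by a factor of at most*

$$\big(e^{\kappa_*-1}/\kappa_*\big)^{1/2}+o(1).$$

*The $o(1)$ term does not depend on $\gamma$.*

**Remark 4 (Starting from the margin volume)** *The pair $(0,\alpha)$ can be replaced by any $(\gamma_0,A)$ with $\gamma_0\le0$ and $0<A\le Q(\gamma_0\mathbf 1)$. The conclusion becomes*

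$$Q(\gamma\mathbf 1)\ge A\exp\big(n[\Theta(\gamma,\kappa)-\Theta(\gamma_0,\kappa)]\big). \tag{6}$$

*If $\gamma\ge\gamma_0$, then $\kappa$ solves $n\Theta(\gamma_0,\kappa)=\log A$. If $\gamma\le\gamma_0$, any $\kappa\in(0,n\ell^2]$ is allowed. For $\zeta\in(0,1)$ one may take $\gamma_0=-(1-\zeta)\tau\sqrt d$ and $A=\alpha^{(\tau)}-e^{-d\zeta^2/2}$, provided $A>0$.*

### 4.3 Simultaneous improvement for every mean

Let $V(\beta)$ be the normalized volume of a cap of angular radius $\beta$ in $\mathbb S^{d-1}$.

**Theorem 5 (Simultaneous descent without an alignment hypothesis)** *Let $\delta=\operatorname{dist}(\bar g,\mathcal K)$, and define $\beta\in[0,\pi/2]$ by $V(\beta)=\alpha^{(\tau)}$.*

*(i) **Any noise law.***

$$\mathsf P\ \ge\ \mathbb P[u\in\operatorname{int}\mathcal K]\ \ge\ \mathbb E\,V\Big(\beta-\arcsin\big(\min\{1,\delta/R\}\sin\beta\big)\Big). \tag{7}$$

*For every noise law, the second inequality is an equality if $\mathcal K$ is a circular cone with unit axis $e$ and $\bar g=-\delta e$.*

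*(ii) **Gaussian noise.** If $\xi\sim\mathcal N(0,\sigma^2I_d)$, then*

$$\mathsf P\ \ge\ \Phi\big(\Phi^{-1}(\alpha^{(\tau)})-\delta/\sigma\big).$$

*(iii) **Client-wise bound.** For any noise law and any $\zeta\in(0,1)$, put*

$$S_i=\sqrt d\left(\frac{\langle\hat g_i,\bar g\rangle-\tau_i\|\bar g\|}{R}-\tau_i\right),\qquad T_i=S_i-\zeta|S_i| .$$

*Then $\mathsf P\ge\mathbb E\,e^{B(T)}-2e^{-d\zeta^2/2}$.*

*(iv) **Small steps.** If $\xi\sim\mathcal N(0,\sigma^2I_d)$ and $t_i=\langle\hat g_i,\bar g\rangle/\sigma$, then $\lim_{\eta\downarrow0}\mathsf P=Q(t)\ge e^{B(t)}$.*

At $\delta=0$, part (i) is exactly (1). Part (ii) supplies the bound at fixed $\delta/\sigma$ that Remark 18 of [AC] lacks. Its loss relative to $\alpha^{(\tau)}$ involves no dimension factor.

Parts (iii) and (iv) carry Theorems 1 and 2 over to the server step. The error term in (iii) is suited to $d\gg n$. For example, $\zeta=d^{-1/4}$ makes it $2e^{-\sqrt d/2}$.

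## 5 COMPARISON WITH EARLIER BOUNDS

Both comparisons use Gaussian noise and the small-step limit.

**Structured conflict:** Split the clients into $n/3$ mutually orthogonal triples. In each triple two clients have cosine $\sqrt3/2$, and the third has cosine $-1/2$ with both. This block is positive definite. The trivariate orthant formula $\frac18+\frac1{4\pi}\sum_{i<j}\arcsin G_{ij}$ gives $1/8$ per triple, so $\alpha=2^{-n}$. Also $\bar\kappa:=\mathbf 1^\top G\mathbf 1/n=(1+\sqrt3)/3<1$. With equal weights and norms, all clients share one ratio $\gamma>0$. Fix $\gamma$ and let $n$ grow.

| Method | Size of the lower bound on $Q(\gamma\mathbf 1)$ |
|---|---|
| Cone volume [AC] | $2^{-n}$ |
| Union bound [AC] | vacuous |
| Gaussian isoperimetry | $\Phi(\Phi^{-1}(2^{-n})+\gamma)=2^{-n+O(\sqrt n)}$ |
| $e^{B_0}$ (Mulgund, 2026a) | at most $e^{n\Theta(\gamma,\bar\kappa)}$ |
| Regular simplex (Mulgund, 2026b) | $O(e^{n\Theta(\gamma,1/2)})$ |
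| **Theorem 2** | $e^{n\Theta(\gamma,1)}=\Phi(\gamma)^n$ |

The fourth row follows by testing constant vectors in (5). The fifth follows from (14) and the monotonicity of $Q$ in the correlations (Slepian, 1962). Since $\Theta$ is strictly increasing in $\kappa$, Theorem 2 beats every earlier row by an exponential factor.

**Reported volumes:** Table 5 of [AC] has $n=20$, with median $\log\alpha$ between $-13.36$ and $-11.49$. All these values exceed $\log2^{-20}\approx-13.86$. Suppose such a round has $\gamma=1$. The volume bound gives at most about $10^{-5}$, and isoperimetry gives less than $6\times10^{-4}$. Theorem 2 gives more than $0.03$.

## 6 CONCLUSION

The volume of the agreement cone remains informative well outside the noise-dominated regime. With the distance of the mean from the cone, it controls the misaligned case. With the number of clients, it gives the worst-case gain from alignment: exactly at volume $2^{-n}$, and up to a constant at every other exponential rate.

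**Limitations and future work:** The results concern a single round. We do not identify the exact worst population in Theorem 2(i) at general volumes. The equality case of (7) uses a mean that is not a convex combination of client gradients, so (7) may be improvable under that restriction. Theorem 5(iii) is useful only when its additive error is small.

## A OVERVIEW OF THE APPENDIX

Sections B.1 and B.2 compare each client's slack with a truncated normal variable. Section B.3 turns this into a differential inequality for $f=\log Q$. Section B.4 restates it as a growth estimate for the Legendre transform of $f$. Sections B.5–B.8 deduce the results of Section 4.

We use that Gaussian distribution functions are log-concave (Prékopa, 1973). We also use that $Q$ is jointly continuous in $(G,t)$. This follows by writing $b=G^{1/2}z$ with $z$ standard Gaussian and noting that no $b_i$ has an atom.

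## B PROOFS

### B.1 The truncated normal

For $a>0$ and $s=s(a)$, let $Y$ have density $\varphi(y-s)/\Phi(s)$ on $[0,\infty)$. This density equals $a$ at zero. Define the following functions of $a$:

$$\mu=\mathbb EY=s+a,\qquad v=\operatorname{Var}Y,\qquad k=a\mu,\qquad \chi=\psi+k/2 .$$

**Lemma 6** *(a) $\psi'=-\mu$, $\psi''>0$, $\psi(0+)=0$, $\mu<1/a$, and $\psi=-\log(\sqrt{2\pi}\,a)-\mu^2/2$.*

*(b) The function $k$ is concave. The function $\chi=\psi-a\psi'/2$ is convex and negative.*

*(c) If $0\le q\le k(a)$, then $q+a\chi'(a)-\chi''(a)q^2\le0$.*

*Proof.* Let $U=Y^2-sY-1$. Integration by parts gives $\mathbb E[h(Y)U]=\mathbb E[Yh'(Y)]$ for polynomials $h$. Hence

$$\mathbb EU=0,\qquad\mathbb E[YU]=\mu,\qquad\mathbb EU^2=1+\mathbb EY^2 .$$

The first identity gives $v=1-k$, so $k<1$. Differentiation gives $da/ds=-k$ and $d\mu/ds=v$. Therefore $\psi'=-\mu$ and $\mu'=-v/k$. As $a\downarrow0$ we have $s\to\infty$ and $sa\to0$, so $\psi$ and $k$ tend to zero. The last formula in (a) follows from $\log\Phi(s)=\log\varphi(s)-\log a$.

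Next, $v\le\mu^2$, a classical fact (Sampford, 1953). Indeed, given $Y>y$, the variable $Y-y$ belongs to the same family with parameter $s-y$. Its mean is thus at most $\mu$, and $\mathbb EY^2=2\int_0^\infty\mathbb E(Y-y)_+\,dy\le2\mu^2$. Cauchy–Schwarz applied to $Y-\mu$ and $U$ now gives

$$\mu^2\le v(1+\mu^2+v)\le v(1+2\mu^2).$$

Using $\mu'=-v/k$ and $v=1-k$, we compute

$$k'=\mu-\frac v\mu,\qquad k''=\frac{\mu^2-v-2v\mu^2}{k\mu^2}\le0,\qquad \chi'=-\frac{\mu^2+v}{2\mu}<0,\qquad\chi''=\frac{\mu^2-v}{2k\mu^2}\ge0 .$$

Together with $\chi(0+)=0$, this proves (b).

At $q=k$, the expression in (c) equals

$$k\Big[1-\frac{\mu^2+v}{2\mu^2}-\frac{\mu^2-v}{2\mu^2}\Big]=0.$$

For $q\le k$, its derivative in $q$ is at least $1-2k\chi''=v/\mu^2>0$. This proves (c). ∎

**Properties of $\Theta$:** The function minimized in (3) has derivative $\gamma-\mu(x)+\kappa x$, which increases from $-\infty$ to $\infty$. So the minimizer exists and is unique. It follows that $\Theta$ is strictly increasing in $\kappa$. It is also concave in $\kappa$, hence continuous.

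At $\kappa=1$ the minimizer has $s(x)=\gamma$, which gives $\Theta=\log\Phi(\gamma)$. As $\kappa\to\infty$, the minimizer tends to zero and $\Theta\uparrow0$. If $\gamma\le0$, then $\Theta\to-\infty$ as $\kappa\downarrow0$, because $\psi(x)\to-\infty$ as $x\to\infty$.

### B.2 One identity and one inequality per client

In Sections B.2 and B.3, $G$ is nonsingular. Then $Q$ is positive and real analytic. Define the following functions of $t$:

$$\lambda=\nabla f,\qquad H=-\nabla^2f,\qquad m=t+G\lambda,\qquad q_i=\lambda_im_i .$$

**Lemma 7** *For every $i$, we have $0<\partial_iQ\le\varphi(t_i)$, $\ (GH)_{ii}=q_i$, and $0<m_i\le\mu(\lambda_i)$.*

*Proof.* Conditioning on $b_i$ gives

$$Q\lambda_i=\partial_iQ=\varphi(t_i)\ \mathbb P\big[b_j-G_{ij}b_i\le t_j-G_{ij}t_i\ \ \forall j\ne i\big].$$

This proves the first claim. The probability on the right is unchanged when $t$ moves in the direction $Ge_i$. Differentiating the logarithm of both sides in this direction gives

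$$(G\lambda)_i-(GH)_{ii}/\lambda_i=-t_i,$$

which is the second claim.

Let $Y=t-b$, conditioned on $b\le t$. Its density on the positive orthant is $\varphi_G(y-t)/Q(t)$, where $\varphi_G$ is the $\mathcal N(0,G)$ density. Differentiating $Q(t)=\int_{y\ge0}\varphi_G(y-t)\,dy$ gives $\lambda=G^{-1}(\mathbb EY-t)$. Thus $m=\mathbb EY$, and each $m_i$ is positive.

The density of $Y_i$ at $y\ge0$ is

$$\frac{\varphi(y-t_i)}{Q(t)}\ \mathbb P\big[b_j-G_{ij}b_i\le t_j-G_{ij}(t_i-y)\ \ \forall j\ne i\big].$$

It equals $\lambda_i$ at zero, and its last factor is log-concave in $y$. Compare it with the truncated normal density of Section B.1 for $a=\lambda_i$. The logarithm of their ratio is concave and vanishes at zero. So the density of $Y_i$ is at least the comparison density up to some point, and at most the comparison density afterwards. Both integrate to one, so $Y_i$ is stochastically smaller. Hence $m_i\le\mu(\lambda_i)$. ∎

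### B.3 The differential inequality

**Proposition 8** *For every $t\in\mathbb R^n$,*

$$Z(t):=f(t)-\tfrac12\langle t,\lambda\rangle-\sum_i\chi(\lambda_i)\ \ge\ 0 .$$

*Proof.* Define the operators

$$\mathcal L_0=\operatorname{tr}(G\nabla^2)+\langle t,\nabla\rangle,\qquad\mathcal L=\mathcal L_0+2\langle G\lambda,\nabla\rangle .$$

*Step 1: $\mathcal LZ\le0$.* Summing $(GH)_{ii}=q_i$ over $i$ gives

$$\operatorname{tr}(G\nabla^2f)+\lambda^\top G\lambda+\langle t,\lambda\rangle=0. \tag{8}$$

This says that $\mathcal L_0Q=0$ and $\mathcal Lf=\lambda^\top G\lambda$. Differentiating (8) in $t_i$ gives $\mathcal L\lambda_i=-\lambda_i$. Also $\mathcal Lt_i=t_i+2(G\lambda)_i$. The product rule therefore yields

$$\mathcal L\langle t,\lambda\rangle=2\lambda^\top G\lambda-2\operatorname{tr}(GH),\qquad\text{so}\qquad \mathcal L\big(f-\tfrac12\langle t,\lambda\rangle\big)=\sum_iq_i .$$

The chain rule yields

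$$\mathcal L\chi(\lambda_i)=-\lambda_i\chi'(\lambda_i)+\chi''(\lambda_i)(HGH)_{ii}.$$

Since $G_{ii}=1$, Cauchy–Schwarz in the inner product defined by $G$ gives $q_i^2=(e_i^\top GHe_i)^2\le(HGH)_{ii}$. As $\chi''\ge0$, we obtain

$$\mathcal LZ\le\sum_i\big[q_i+\lambda_i\chi'(\lambda_i)-\chi''(\lambda_i)q_i^2\big].$$

Lemma 7 gives $0<q_i\le k(\lambda_i)$. By Lemma 6(c), every summand is nonpositive. Consequently

$$\mathcal L_0(QZ)=Z\,\mathcal L_0Q+Q\,\mathcal LZ\le0. \tag{9}$$

*Step 2: behaviour at infinity.* Since $\chi<0$,

$$QZ\ \ge\ h:=Q\log Q-\tfrac12\langle t,\nabla Q\rangle .$$

Lemma 7 gives $|t_i\partial_iQ|\le|t_i|\varphi(t_i)$, so $h$ is bounded. If $\min_i|t_i|\ge M$, then either $Q\le\Phi(-M)$ or $Q\ge1-n\Phi(-M)$. Hence $h(t)\to0$ as $\min_i|t_i|\to\infty$.

*Step 3: a supermartingale.* Let $N_r$ be a standard Brownian motion in $\mathbb R^n$, and solve

$$dX_r=X_r\,dr+\sqrt2\,G^{1/2}dN_r,\qquad X_0=t .$$

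The generator of $X$ is $\mathcal L_0$. By (9) and Itô's formula, $(QZ)(X_r)$ is a local supermartingale. It is bounded below, so Fatou's lemma gives

$$(QZ)(t)\ \ge\ \mathbb E(QZ)(X_r)\ \ge\ \mathbb Eh(X_r).$$

The vector $X_r$ has the law of $e^r\big(t+\sqrt{1-e^{-2r}}\,b\big)$. Thus $\min_i|X_{r,i}|\to\infty$ in probability as $r\to\infty$. By Step 2, $\mathbb Eh(X_r)\to0$. Since $Q>0$, we conclude that $Z(t)\ge0$. ∎

### B.4 Growth of the Legendre remainder

Now let $G$ be any Gram matrix of unit vectors. For $a\in(0,\infty)^n$ put

$$f^*(a)=\sup_t\{f(t)-\langle a,t\rangle\},\qquad W(a)=f^*(a)-J(a).$$

Since $Q(t)\le\min_i\Phi(t_i)$, we have

$$Q(t)e^{-\langle a,t\rangle}\le\prod_i\Phi(t_i)^{1/n}e^{-a_it_i}. \tag{10}$$

The right side is independent of $G$ and vanishes as $\|t\|\to\infty$. So the supremum defining $f^*$ is finite and attained.

The function $f$ is concave and upper semicontinuous. Fenchel–Moreau duality (Rockafellar, 1970, Thm. 12.2) gives

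$$f(t)=\inf_{a\in(0,\infty)^n}\{\langle a,t\rangle+J(a)+W(a)\}. \tag{11}$$

Restricting to positive $a$ is harmless. Monotonicity of $f$ makes $f^*$ infinite when some $a_i<0$. Boundary points of the orthant do not lower the infimum, by convexity of $f^*$ along the segment to $\mathbf 1$.

**Proposition 9** *For all $a\in(0,\infty)^n$ and $\theta>0$,*

$$0\le W(\theta a)\le\max(1,\theta)^2\,W(a). \tag{12}$$

*If $G$ is nonsingular, then also $W(a)\le-\frac12\log\det G$.*

*Proof.* First let $G$ be nonsingular. The maximizer $t=t(a)$ defining $f^*(a)$ is unique. Otherwise $f-\langle a,\cdot\rangle$ would be constant on a segment by concavity, hence on a line by analyticity, contradicting (10).

A convex function with a unique subgradient is differentiable (Rockafellar, 1970, Thm. 25.1). So $\nabla f^*(a)=-t(a)$, and at this point $\lambda=a$. Lemma 7 gives

$$\partial_iW(a)=-t_i+\mu(a_i)-(Ga)_i=\mu(\lambda_i)-m_i\ge0 .$$

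Moreover, $J-\frac12\langle a,\nabla J\rangle=\sum_i\chi(a_i)$, because the quadratic term cancels. Proposition 8 gives

$$W-\tfrac12\langle a,\nabla W\rangle=f(t)-\tfrac12\langle a,t\rangle-\sum_i\chi(a_i)=Z(t)\ge0 .$$

Thus $0\le\langle a,\nabla W\rangle\le2W$. It follows that $W\ge0$, that $W(\theta a)$ is nondecreasing in $\theta$, and that $\theta^{-2}W(\theta a)$ is nonincreasing. This is (12).

For the upper bound, insert $-\frac12x^\top G^{-1}x\le\langle a,x\rangle+\frac12a^\top Ga$ into the Gaussian density and integrate over $x\le t$. This gives

$$f^*(a)\le-\tfrac12\log\det G+\tfrac12a^\top Ga-\sum_i\log(\sqrt{2\pi}\,a_i).$$

By Lemma 6(a), for $\theta\ge1$,

$$W(a)\le W(\theta a)\le-\tfrac12\log\det G+\tfrac12\sum_i\mu(\theta a_i)^2 .$$

The last sum vanishes as $\theta\to\infty$.

For singular $G$, apply (12) to $G_\varepsilon=(1-\varepsilon)G+\varepsilon I$. By joint continuity and (10), the functions $Q_\varepsilon(t)e^{-\langle a,t\rangle}$ converge uniformly in $t$ as $\varepsilon\downarrow0$. Hence $W_\varepsilon\to W$ pointwise, and (12) passes to the limit. ∎

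### B.5 Proof of Theorem 1

Testing $t=0$ gives $f^*(\theta a)\ge\log\alpha$. Since also $W\ge0$, we have $W(\theta a)\ge(\log\alpha-J(\theta a))_+$. By (12), $W(a)$ is at least the supremum in (4). Substituting into (11) gives $f\ge B$.

Taking $\theta=1$ shows that the expression in braces in (4) is at least $\langle a,t\rangle+\log\alpha$. Hence $B(t)\ge\log\alpha$ for $t\ge0$. At zero, $B(0)\le f(0)=\log\alpha$.

The upper bound follows from (11) and $W\le-\frac12\log\det G$. ∎

### B.6 Proof of Theorem 2 and Remark 4

We work with a general pair $(\gamma_0,A)$ as in Remark 4. Write $\bar a=\frac1n\sum_ia_i$ and $c_\theta=\max(1,\theta)^{-2}$. Define

$$E(a,\theta)=n\gamma\bar a+J(a)+c_\theta\big[\log A-n\theta\gamma_0\bar a-J(\theta a)\big].$$

Testing $t=\gamma_0\mathbf 1$ shows that the bracket is at most $W(\theta a)$. By (11) and (12), $f(\gamma\mathbf 1)\ge\inf_a\sup_\theta E$. When $(\gamma_0,A)=(0,\alpha)$, definition (4) also gives $B(\gamma\mathbf 1)\ge\inf_a\sup_\theta E$.

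Let $\kappa$ be as in Remark 4, and put $D=\log A-n\Theta(\gamma_0,\kappa)$. Note that $D=0$ when $\gamma>\gamma_0$. It suffices to find, for each $a$, a value of $\theta$ with $E(a,\theta)\ge D+n\Theta(\gamma,\kappa)$.

*Reduction to constant vectors.* Put $j(x)=\psi(x)+\kappa x^2/2$. We claim that

$$J(a)-c_\theta J(\theta a)\ \ge\ n\big[j(\bar a)-c_\theta\,j(\theta\bar a)\big] \tag{13}$$

whenever $\theta\ge1$, and also whenever $\theta<1$ and $\kappa\le n\ell^2$.

For $\theta\ge1$, the quadratic terms cancel on both sides. Moreover,

$$\psi(x)-\theta^{-2}\psi(\theta x)=\int_1^\theta2r^{-3}\chi(rx)\,dr$$

is convex in $x$ by Lemma 6(b). Jensen's inequality gives (13).

For $\theta<1$, the function

$$\psi(x)-\psi(\theta x)=-\int_\theta^1k(rx)\,\frac{dr}r$$

is convex by Lemma 6(b). In addition, $a^\top Ga=\|\sum_ia_i\hat g_i\|^2\ge\ell^2n^2\bar a^2\ge n\kappa\bar a^2$. Jensen's inequality again gives (13).

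*Choice of $\theta$.* Let $a_0$ be the minimizer defining $\Theta(\gamma_0,\kappa)$, so that $\Theta(\gamma_0,\kappa)=\gamma_0a_0+j(a_0)$.

If $(\gamma-\gamma_0)(\bar a-a_0)\ge0$, take $\theta=1$. Then

$$E=\log A+n(\gamma-\gamma_0)\bar a\ \ge\ D+n[\gamma a_0+j(a_0)]\ \ge\ D+n\Theta(\gamma,\kappa).$$

Otherwise take $\theta=a_0/\bar a$. If $\gamma>\gamma_0$, then $\theta>1$ and $D=0$. If $\gamma<\gamma_0$, then $\theta<1$ and $\kappa\le n\ell^2$. In both cases (13) applies and $c_\theta D=D$. Hence

$$E\ \ge\ n[\gamma\bar a+j(\bar a)]+c_\theta D\ \ge\ n\Theta(\gamma,\kappa)+D .$$

This proves (6) and, by monotonicity of $B$, both parts of Theorem 2. The special cases use $\Theta(\gamma,1)=\log\Phi(\gamma)$ and the fact that $\alpha\ge2^{-n}$ forces $\kappa_\alpha\ge1$. The last sentence of Remark 4 is verified in Section B.8. ∎

### B.7 Proof of Proposition 3

For $0<\kappa<n$, let $G_\kappa$ have all off-diagonal entries equal to $(\kappa-1)/(n-1)$. By symmetry and convexity, $n\ell^2=\kappa$ and $B_0(\gamma\mathbf 1)=n\Theta(\gamma,\kappa)$. Theorem 1 gives

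$$e^{n\Theta(\gamma,\kappa)}\le Q(\gamma\mathbf 1)\le(\det G_\kappa)^{-1/2}e^{n\Theta(\gamma,\kappa)}. \tag{14}$$

Here $\det G_\kappa=\kappa\big(1-\frac{\kappa-1}{n-1}\big)^{n-1}\to\kappa e^{1-\kappa}$, locally uniformly in $\kappa$.

Set $\gamma=0$ in (14). The volume at $\kappa_*$ is at least $e^{-cn}$. At any fixed $\kappa<\kappa_*$, it is below $e^{-cn}$ for large $n$. By continuity, we can choose $\kappa_n\le\kappa_*$ with $\kappa_n\to\kappa_*$ and volume exactly $e^{-cn}$.

For this population, $\kappa_\alpha=\kappa_*\ge\kappa_n$ and $\alpha\ge e^{n\Theta(0,\kappa_n)}$. Both bounds of Theorem 2 are therefore at least $e^{n\Theta(\gamma,\kappa_n)}$. The upper bound in (14) finishes the proof. ∎

### B.8 Proof of Theorem 5

**(i) Any noise law.** The first inequality follows from (2). For the second, we may assume $\beta>0$. Let $p$ be the projection of $\bar g$ onto $\mathcal K$, and write $\bar g=p-\delta e$ with $\|e\|=1$. As observed in [AC], $p+\operatorname{int}\mathcal K\subseteq\operatorname{int}\mathcal K$. Hence

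$$\mathbb P[u\in\operatorname{int}\mathcal K]\ge\mathbb P[\xi-\delta e\in\operatorname{int}\mathcal K].$$

Write $\xi=R\omega$, with $\omega$ uniform on the sphere and independent of $R$, and condition on $R$. Let $C$ be the open circular cone with axis $e$ and half-angle $\beta$. If $\omega$ makes angle $\phi$ with $e$, then

$$R\omega-\delta e\in C\iff(R\cos\phi-\delta)\sin\beta>R\sin\phi\cos\beta\iff R\sin(\beta-\phi)>\delta\sin\beta .$$

So the right side of (7) equals $\mathbb P[\xi-\delta e\in C]$. This proves the equality statement. It also shows that radii $R\le\delta$ contribute nothing to the right side.

Now let $\varepsilon=\delta/R<1$. For a unit vector $x$, put $c=\langle x,e\rangle$ and $\Lambda=\sqrt{1-\varepsilon^2+\varepsilon^2c^2}$. The ray through $x$ meets the sphere $\mathbb S^{d-1}-\varepsilon e$ once, at distance $\rho=\Lambda-\varepsilon c$. The cosine between the ray and the normal there is $\Lambda$. Relative to the uniform law, the direction of $\omega-\varepsilon e$ therefore has density

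$$\rho^{d-1}/\Lambda=\rho^{d-2}\,(1-\varepsilon c/\Lambda).$$

Both factors are positive and nonincreasing in $c$, since $d\rho/dc=-\varepsilon\rho/\Lambda$ and $c/\Lambda$ is increasing. Among spherical sets of a given volume, the cap around $e$ thus has the least probability. The cones $\operatorname{int}\mathcal K$ and $C$ have the same volume. Averaging over $R$ proves (7).

**(ii) Gaussian noise.** The likelihood ratio of $\xi-\delta e$ to $\xi$ at a point $x$ is nonincreasing in $\langle x,e\rangle$. Among sets of $\xi$-probability $\alpha^{(\tau)}$, the half-space $\{x:\langle x,e\rangle\ge-\sigma\Phi^{-1}(\alpha^{(\tau)})\}$ therefore has the least probability under $\xi-\delta e$. This is the Gaussian shift inequality. It gives

$$\mathbb P[\xi-\delta e\in C]\ge\Phi\big(\Phi^{-1}(\alpha^{(\tau)})-\delta/\sigma\big),$$

and (i) completes the argument.

**(iii) Client-wise bound.** Represent $\xi=Rz/\|z\|$ with $z\sim\mathcal N(0,I_d)$ independent of $R$. Put $b_i=-\langle\hat g_i,z\rangle$, so that $b\sim\mathcal N(0,G)$. Since $\|u\|\le\|\bar g\|+R$, condition (2) holds whenever

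$$b_i<S_i\,\|z\|/\sqrt d .$$

The chi-squared Chernoff bound has exponent $\frac d2(x-1-\log x)\ge\frac d2(\sqrt x-1)^2$ at $\|z\|^2=dx$. So each of the events $\|z\|>(1+\zeta)\sqrt d$ and $\|z\|<(1-\zeta)\sqrt d$ has probability at most $e^{-d\zeta^2/2}$. Outside them, $S_i\|z\|/\sqrt d\ge T_i$ for every $i$. The vector $T$ depends only on $R$, so

$$\mathsf P\ge\mathbb E\,Q(T)-2e^{-d\zeta^2/2}.$$

Now apply Theorem 1.

The same tail bound gives

$$\alpha^{(\tau)}=\mathbb P[\,b_i\le-\tau\|z\|\ \forall i\,]\le Q\big(-(1-\zeta)\tau\sqrt d\,\mathbf 1\big)+e^{-d\zeta^2/2},$$

which is the claim used in Remark 4.

**(iv) Small steps.** Almost surely, $\langle g_i,u\rangle\ne0$ for all $i$. For such $u$ and all sufficiently small $\eta$, client $i$ improves exactly when $\langle g_i,u\rangle>0$. Dominated convergence gives

$$\mathsf P\to\mathbb P[\langle\hat g_i,u\rangle>0\ \forall i]=Q(t),$$

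and Theorem 1 gives $Q(t)\ge e^{B(t)}$. ∎
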